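# On the Distance That Communication Can Save in Multi-Agent Systems with Convex Edge Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team that minimizes a sum of edge potentials can follow the gradient at once, or it can communicate first and then drive straight to a minimizer. We determine, up to constant factors, the worst-case ratio between the longest distances that an agent travels under these two strategies. We consider continuous-time gradient flow of $N$ agents on a fixed, connected, undirected graph, over a normalized time horizon that is polynomial in $N$. The potentials are convex, twice continuously differentiable, and may differ between edges. On the line, the ratio is $\Theta(\log^{3/2}N)$. In every fixed dimension $d\ge2$, it is $\Theta(N^{1/3}\log^{2/3}N)$ for rendezvous and $\Theta(\sqrt{N\log N})$ for general convex potentials. The result on the line rests on a sharp speed limit: at time $t$, every agent has speed $O(R\sqrt{\log N}/t)$, where $R$ is the initial maximum-norm distance to a minimizer. None of these bounds involves a spectral gap or a condition number.**

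## I. Introduction

Rendezvous and many other coordination tasks amount to minimizing a sum of potentials over the edges of a graph [13]. Li and Egerstedt [10] distinguished two ways to carry out such a task. Under *pure execution*, each agent applies the negative gradient, which it obtains from its own sensors. Under *pure communication*, the agents compute a minimizer by exchanging messages and only then move.

Li and Egerstedt asked when each strategy is preferable. They compared convergence rates for the one-dimensional quadratic consensus problem, which served as a proxy for the whole class. In a planar simulation, they also observed that communication leads to straighter paths. For a battery-powered robot, this saving in distance is a main reason to communicate. It is therefore natural to ask how large the saving can be, and whether the one-dimensional proxy predicts it.

In this paper, we answer both questions for gradient flows of convex edge potentials. We measure execution by the longest distance travelled by any one agent, since that agent exhausts its battery first. Over a polynomial time horizon, defined in Section II, the worst-case ratio between pure execution and a fully informed team is as follows.

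| Task | $d=1$ | fixed $d\ge2$ |
|---|---|---|
| Rendezvous with convex potentials | $\Theta(\log^{3/2}N)$ | $\Theta(N^{1/3}\log^{2/3}N)$ |
| General convex edge potentials | $\Theta(\log^{3/2}N)$ | $\Theta(\sqrt{N\log N})$ |

This question differs from the study of gradient path lengths [8], [12], which concerns the Euclidean length of the ensemble trajectory. The bounds there depend on a condition number or grow at least polynomially with the number of variables. Chazelle's $s$-energy [4] controls motion in averaging systems with changing weights, and its bounds also grow at least polynomially. Over a polynomial horizon, the classical estimates of Brezis [3] give the ratio $O(\sqrt{N\log N})$. We know of no better earlier bound for any entry of the table.

Maximum-norm bounds on the velocity are known in two special cases. For quadratic potentials, our speed limit follows from the analyticity of symmetric Markov semigroups [14], using the sector found by Liskevich and Perelmuter [11] with $p\approx\log N$. For forces that are homogeneous of a degree other than one, a scaling argument applies [2], [9]. We assume neither linearity nor homogeneity. Our proof borrows the comparison principle of nonlinear Dirichlet forms [5], De Giorgi's iteration over levels [6], and the idea of comparing increments with a curved modulus [1], which we use in time instead of space.

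We make three contributions. First, we prove the speed limit on the line for all convex edge potentials (Section III). Second, we prove the cube-root bound for rendezvous in any fixed dimension (Section IV). Third, we construct networks that attain every entry of the table (Section V). The gap between the line and the plane is analogous to the gap between scalar elliptic equations and elliptic systems [7].

## II. Background and Problem Statement

Consider $N\ge2$ agents with states $x_i\in\mathbb R^d$ on a fixed, connected, undirected graph $\mathcal G=([N],E)$. Orient each edge arbitrarily, and let

$$J(x)=\sum_{(i,j)\in E}\mathscr E_{ij}(x_i-x_j),\tag{1}$$

where every $\mathscr E_{ij}:\mathbb R^d\to\mathbb R$ is convex and $C^2$. We assume that $J$ has a minimizer. Pure execution is the gradient flow

$$\dot x=v=-\nabla J(x),\tag{2}$$

which is the small-step limit of the gradient descent update in [10].

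We call (1) a *rendezvous problem* if $\mathscr E_{ij}(z)=\int_0^{\|z\|}\varphi_{ij}(r)\,dr$, where the *tension* $\varphi_{ij}$ is $C^1$, nondecreasing, zero at $r=0$, and positive for $r>0$. The minimizers are then the configurations in which all agents coincide. In this case (2) is a consensus protocol with nonnegative weights, so the agents stay in the convex hull of their initial positions.

We write $\|\cdot\|$ for the Euclidean norm. Inequalities and positive parts of vectors are taken coordinatewise, and $C$ denotes an absolute constant that may change between occurrences. Define

$$\ell_i(T)=\int_0^T\|v_i(t)\|\,dt,\qquad R=\min_{x^*\in\arg\min J}\ \max_i\|x_i(0)-x_i^*\|.$$

We assume $R>0$, and let $x^*$ attain the minimum.

Every strategy that reaches a minimizer makes some agent travel at least $R$, however it mixes communication and execution. Pure communication attains $R$: with messages of unrestricted size, $\operatorname{diam}(\mathcal G)$ rounds give every agent the whole problem. Hence $\max_i\ell_i/R$ measures the distance that communication can save.

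Multiplying $J$ by a constant only rescales time. We therefore measure a run of duration $T$ by its *normalized horizon*

$$H=Tv_0/R,\qquad v_0=\max_i\|v_i(0)\|.$$

Let $\Pi_d^{\rm cvx}(N)$ be the supremum of $\max_i\ell_i(T)/R$ over all problems (1) with at most $N$ agents, all initial states, and all $T$ with $H\le N^2$. Let $\Pi_d^{\rm rdv}(N)$ be the same supremum over rendezvous problems. Our goal is to determine these quantities. Replacing $N^2$ by a higher fixed power changes only the constants in our results.

We use three standard facts about convex gradient flows [3]. The speed $\|v(t)\|$ is nonincreasing. An external force $e(t)$ changes the state at time $T$ by at most $\int_0^T\|e\|\,dt$. Finally,

$$\int_0^\infty t\,\|v(t)\|^2dt\le\tfrac12\|x(0)-x^*\|^2\le\tfrac12NR^2,\tag{3}$$

because $t(J(x)-J(x^*))+\frac12\|x-x^*\|^2$ has derivative at most $-t\|v\|^2$. In particular $\|v(t)\|\le\sqrt N R/t$. Thus at $H=N^2$, the largest control input has fallen by a factor of at least $N^{3/2}$.

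When $d=1$, there is additional structure. We have $\nabla J(x+c\mathbb 1)=\nabla J(x)$, and $\nabla_iJ$ is nonincreasing in every coordinate other than $x_i$. The following comparison principle is standard.

**Lemma II.1.** *Let $d=1$ and $I\subseteq[N]$. Let $y,z$ be $C^1$ curves on an interval, with $y\le z$ initially. Suppose that, throughout the interval, $y_i\le z_i$ for $i\notin I$ and $\dot y_i+\nabla_iJ(y)\le\dot z_i+\nabla_iJ(z)$ for $i\in I$. Then $y\le z$ throughout.*

*Proof.* For $w=(y-z)_+$,

$$\frac12\frac{d}{dt}\|w\|^2\le-\sum_{(i,j)\in E}\big(\mathscr E_{ij}'(y_i-y_j)-\mathscr E_{ij}'(z_i-z_j)\big)(w_i-w_j)\le0,$$

since the two factors in a term never have opposite signs. □

Comparing a trajectory with translates of another shows that, for $d=1$, the flow is nonexpansive in the maximum norm. Hence $\|x(t)-x^*\|_\infty\le R$, and $\|v(t)\|_\infty$ is nonincreasing.

## III. Execution Overhead on the Line

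Throughout this section, $d=1$. We improve the factor $\sqrt N$ in the classical speed bound to $\sqrt{\log N}$.

We do not estimate velocities directly. For $\mu\ge0$, define the *lead*

$$q_i(\mu,t)=\sup_{h\ge0}\big[x_i(t+h)-x_i(t)-\mu h\big].\tag{4}$$

This is the most that agent $i$ will gain on a marker that starts beside it at time $t$ and moves with velocity $\mu$. The lead is nonincreasing in $\mu$ and lies in $[0,2R]$. If it is zero, then $v_i(t)\le\mu$. We show that waiting, and slightly increasing $\mu$, divides the bound on all leads by four.

The first lemma uses the gradient structure. It says that the shortfall of the team below a suitable fixed configuration either decays or remains with the same agents.

**Lemma III.1.** *Let $y(t)=x(t)-\mu t\mathbb 1$, let $g\in\mathbb R^N$, and put $u(t)=(g-y(t))_+$. Suppose that $\nabla_iJ(g)\le-\mu$ for every $i$ such that $u_i$ is not identically zero on $[s,s+2r]$. Then*

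$$\|u(s+2r)\|^2\le\tfrac35\|u(s)\|^2+\tfrac45\langle u(s+r),u(s+2r)\rangle.\tag{5}$$

*Proof.* Shift time so that $s=0$, and let $I$ be the set of indices in the hypothesis. On vectors supported in $I$, define

$$\Phi(U)=J(g-U)-J(g)+\langle\nabla J(g),U\rangle.$$

This function is convex and nonnegative, and $\Phi(0)=0$. Let $U(t)$ be its gradient flow from $U(0)=u(0)$, and put $X=g-U$. For $i\in I$,

$$\dot X_i+\nabla_iJ(X)=\nabla_iJ(g)\le-\mu=\dot y_i+\nabla_iJ(y).$$

For $i\notin I$, we have $X_i=g_i\le y_i$. Lemma II.1 gives $X\le y$, and comparison with the constant curve $g$ gives $X\le g$. Therefore $0\le u\le U$.

By convexity, $\frac d{dt}\|U\|^2\le-2\Phi(U)$. In particular $\|u(r)\|\le\|U(r)\|\le\|u(0)\|$. Restarting the construction at time $r$ gives $\|u(2r)\|\le\|u(r)\|$.

Put $D_1=\|u(0)\|^2-\|U(r)\|^2$ and $D_2=\|U(r)\|^2-\|u(r)\|^2$. Since $\Phi(U(t))$ is nonincreasing, $2r\Phi(U(r))\le D_1$. Hence

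$$\|U(2r)-U(r)\|^2\le r\int_r^{2r}\|\dot U\|^2dt\le r\,\Phi(U(r))\le D_1/2.$$

Also $\|U(r)-u(r)\|^2\le D_2$, because $0\le u\le U$. It follows that

$$\|(u(2r)-u(r))_+\|^2\le\|U(2r)-u(r)\|^2\le\big(\sqrt{D_1/2}+\sqrt{D_2}\big)^2\le\tfrac32(D_1+D_2).$$

For $a,b\ge0$ we have $b^2\le(b-a)_+^2+2ab$. Applying this to each coordinate gives

$$\|u(2r)\|^2\le\tfrac32\big(\|u(0)\|^2-\|u(2r)\|^2\big)+2\langle u(r),u(2r)\rangle,$$

which rearranges to (5). □

We next apply the lemma with $g$ built from the future maxima of the trajectory. An agent whose shortfall persists must have an unusually large lead at a nearby value of $\mu$. This controls the last term of (5).

**Lemma III.2.** *Let $\mu_0,S\ge0$ and $\rho,\tau>0$. Suppose that $q_i(\mu_0,t)\le\rho$ and $v_i(t)\le S$ for all $i$ and all $t\ge t_0$. Put*

$$k=\lceil\log(64N)+S\tau/\rho\rceil,\qquad\Delta=176\sqrt k\,\rho/\tau.$$

*Then $q_i(\mu_0+\Delta,t)\le\rho/4$ for all $i$ and all $t\ge t_0+\tau$.*

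*Proof.* Set

$$\eta=\frac\rho k,\qquad r=\frac\tau{22k},\qquad\delta=\frac\Delta{2\sqrt k},\qquad\Gamma(\mu)=\frac\rho8+\frac{4\rho(\mu-\mu_0-\Delta)^2}{\Delta^2}.$$

These choices give

$$2rS\le\rho/8,\qquad\delta r=4\eta,\qquad\Gamma(\mu-\delta)+\Gamma(\mu+\delta)=2\Gamma(\mu)+2\eta.\tag{6}$$

For integers $j\ge0$, define

$$Z_j(t)=\sup_{\mu>\mu_0,\ s\ge t}\ \sum_i\big(q_i(\mu,s)-\Gamma(\mu)-j\eta\big)_+^2.$$

We claim that, for $t\ge t_0$,

$$Z_j(t+2r)\le\tfrac35Z_j(t)+\tfrac45Z_{j+1}(t).\tag{7}$$

Fix $s\ge t$ and $\mu>\mu_0$. We bound the sum in the definition of $Z_j$ at $(\mu,s+2r)$. If $|\mu-\mu_0-\Delta|\ge\Delta/2$, then $\Gamma(\mu)\ge\rho$ and the sum is zero. Otherwise $\mu-\delta>\mu_0$, which we now assume.

Let $y(\sigma)=x(\sigma)-\mu\sigma\mathbb 1$. Since $x$ is bounded and $\mu>0$, each $y_i$ attains its maximum $a_i$ over $[s+2r,\infty)$ at some time $s_i$. Put

$$\theta=\Gamma(\mu)+j\eta,\qquad g=a-\theta\mathbb 1,\qquad u=(g-y)_+.$$

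Then $u_i(s+2r)=(q_i(\mu,s+2r)-\theta)_+$ and $u_i(s)\le(q_i(\mu,s)-\theta)_+$. The sum to be bounded is thus $\|u(s+2r)\|^2$, and $\|u(s)\|^2\le Z_j(t)$.

We check the hypothesis of Lemma III.1. If $s_i=s+2r$, then $a_i-y_i\le2rS\le\theta$ on $[s,s+2r]$, so $u_i$ vanishes there. If $s_i>s+2r$, then $\dot y_i(s_i)=0$. Moreover $y(s_i)\le a$, with equality in coordinate $i$. Therefore

$$\nabla_iJ(g)=\nabla_iJ(a)\le\nabla_iJ(y(s_i))=-\mu.$$

Hence (5) holds.

To bound its last term, consider an agent for which $u_i(s+r)$ and $u_i(s+2r)$ are both positive. Using the endpoint $s_i$ in (4) gives

$$\begin{aligned}q_i(\mu-\delta,s+r)&\ge\theta+u_i(s+r)+\delta(s_i-s-r),\\ q_i(\mu+\delta,s+2r)&\ge\theta+u_i(s+2r)-\delta(s_i-s-2r).\end{aligned}$$

The unknown time $s_i$ cancels when we add these inequalities. By (6), the result implies $u_i(s+r)+u_i(s+2r)\le\alpha_i+\beta_i$, where

$$\begin{aligned}\alpha_i&=\big(q_i(\mu-\delta,s+r)-\Gamma(\mu-\delta)-(j+1)\eta\big)_+,\\ \beta_i&=\big(q_i(\mu+\delta,s+2r)-\Gamma(\mu+\delta)-(j+1)\eta\big)_+.\end{aligned}$$

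Thus $u_i(s+r)u_i(s+2r)\le(\alpha_i^2+\beta_i^2)/2$ for every agent. Summing over $i$ gives $\langle u(s+r),u(s+2r)\rangle\le Z_{j+1}(t)$, which proves (7).

Initially $Z_j(t_0)\le N\rho^2$ for all $j$, and $Z_j(t_0)=0$ for $j\ge k$. Induction on $n$ using (7) gives

$$Z_j(t_0+2nr)\le N\rho^2\,4^{k-j}(4/5)^n.$$

Take $j=0$ and $n=11k$. Since $4(4/5)^{11}<1/e$, we obtain $Z_0(t_0+\tau)\le N\rho^2e^{-k}\le(\rho/8)^2$. The lemma follows because $\Gamma(\mu_0+\Delta)=\rho/8$. □

**Theorem III.3.** *For every problem (1) with $d=1$, every agent $i$ and all $t,T>0$,*

$$|v_i(t)|\le\frac{CR\sqrt{\log N}}t,\qquad\ell_i(T)\le R+CR\sqrt{\log N}\,\log(1+H).\tag{8}$$

*Proof.* Fix $t$ and let $S=\|v(t/2)\|_\infty$. Starting at time $t/2$ with $\mu_0=0$, apply Lemma III.2 successively with

$$\rho_n=2R\,4^{-n},\qquad\tau_n=2^{-n-2}t,\qquad n=0,1,\dots$$

The waiting times sum to $t/2$. Since $\rho_n/\tau_n=2^{3-n}R/t$, the increments of $\mu$ sum to

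$$\mu_\infty\le C\sum_n\Big(\sqrt{\log N}\,\frac{\rho_n}{\tau_n}+\sqrt{\frac{S\rho_n}{\tau_n}}\Big)\le C\sqrt{\log N}\,\frac Rt+C\sqrt{\frac{SR}t}.$$

We have $q_i(\mu_\infty,t)\le\rho_n$ for every $n$, so $v_i(t)\le\mu_\infty$. The reflected trajectory $-x$ solves a problem of the same form, so also $-v_i(t)\le\mu_\infty$.

Writing $\Lambda(t)=t\|v(t)\|_\infty/R$, we have shown that

$$\Lambda(t)\le C\sqrt{\log N}+C\sqrt{\Lambda(t/2)}.$$

The supremum of $\Lambda$ over any interval $(0,T]$ is finite, and this inequality bounds it by $C\sqrt{\log N}$. This proves the speed limit. For the distance, use $|v_i|\le v_0$ up to time $R/v_0$ and integrate the speed limit afterwards. □

The model of [10] places the same potential on every edge. For rendezvous in that model, a growth condition removes the dependence on the horizon.

**Corollary III.4.** *Consider a rendezvous problem with $d=1$ and a common tension $\varphi$ that satisfies $\varphi(2r)\le2^p\varphi(r)$ for all $r>0$. Then $\ell_i(\infty)\le C(1+p)R\log^{3/2}N$ for every agent.*

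*Proof.* The initial spread is $2R$. While the spread exceeds $R$, some edge has length at least $R/N$. During this time, $\frac12\|x-x^*\|^2$ decreases at rate at least $(R/N)\varphi(R/N)$. The spread therefore halves by time $N^2R/\varphi(R/N)$. Since $v_0\le N\varphi(2R)$, this period has $H\le N^3(4N)^p$. Apply (8) to each successive halving and sum the geometric series. □

## IV. Execution Overhead in Higher Dimensions

For $d\ge2$, the comparison principle is unavailable. In a rendezvous problem, however, an agent that travels far must turn around many times. Each turn reduces the squared speed of the whole team, and this limits the distance.

**Theorem IV.1.** *Let $n=\lceil\log_2(1+\sqrt NH)\rceil$. For every problem (1) and every agent $i$,*

$$\ell_i(T)\le R+R\sqrt{Nn}.\tag{9}$$

*For every rendezvous problem,*

$$\ell_i(T)\le R+dR\big(2n+(3N)^{1/3}n^{2/3}\big).\tag{10}$$

*Proof.* Put $t_k=2^kR/(\sqrt Nv_0)$, so that $t_n\ge T$. Since $\|v\|\le\sqrt Nv_0$, we have $\ell_i(t_0)\le R$. The classical bound (9) follows from (3) and the Cauchy–Schwarz inequality on $[t_0,t_n]$.

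For (10), let $s<t$. Convexity gives

$$\int_s^t\|v\|^2=J(x(s))-J(x(t))\le\int_s^t\langle v(s),v\rangle.$$

Expanding the square, we obtain

$$\int_s^t\|v-v(s)\|^2\le\int_s^t\big(\|v(s)\|^2-\|v\|^2\big)\le(t-s)\big(\|v(s)\|^2-\|v(t)\|^2\big).\tag{11}$$

Let $\nu$ be one scalar coordinate of $v_i$. Split the part of $[t_k,2t_k]$ where $\nu\ne0$ into its maximal intervals. On each of them the corresponding position coordinate is monotone and stays in a range of length $2R$. It therefore moves a distance $b\le2R$.

Every interval, except possibly one that starts at $t_k$, starts at a zero of $\nu$. Suppose that such an interval has duration $\tau$ and that $\|v\|^2$ drops by $D$ on it. Then (11) gives $b^2\le\tau\int\nu^2\le\tau^2D$, and so $b\le(2R\tau^2D)^{1/3}$. By Hölder's inequality,

$$\int_{t_k}^{2t_k}|\nu|\le2R+\big(2R\,t_k^2\|v(t_k)\|^2\big)^{1/3}.$$

Since $\|v\|$ is nonincreasing, (3) implies $\sum_kt_k^2\|v(t_k)\|^2\le\frac43NR^2$. Summing over $k<n$ with Hölder's inequality, and then over the $d$ coordinates, proves (10). □

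## V. Networks That Attain the Bounds

In each construction, one agent, called the *hub*, is driven back and forth by a sequence of stages that operate on separate time scales. We denote its first coordinate by $\xi$.

In the two rendezvous constructions, some tensions vanish on short edges. Adding $\varepsilon r$ to every tension makes them positive. By continuous dependence, a sufficiently small $\varepsilon$ preserves the lower bounds. Symmetries of the initial data persist in time, by uniqueness of solutions.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[0.1,\infty)$.

### A. Rendezvous on the Line

**Theorem V.1.** $\Pi_1^{\rm rdv}(N)=\Omega(\log^{3/2}N)$.

*Proof.* Consider the hypercube $\{0,1\}^n$ with tension $r$ on every edge. A vertex with $k$ ones starts at $f(k)$, where $f(k)=\cos(k/\sqrt n)$ for $n/8\le k\le3n/8$ and $f(k)=0$ otherwise. Call the zero vertex the *corner*. Its position is

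$$c(t)=\mathbb Ef\big(\mathrm{Bin}(n,p)\big),\qquad p=(1-e^{-2t})/2.$$

As $n\to\infty$, Chebyshev's inequality gives $c(t)=o(1)$ uniformly for $t\notin(0.1,0.8)$. Together with the characteristic function of the binomial distribution, it also gives

$$c(t)=e^{-p(1-p)/2}\cos(p\sqrt n)+o(1)$$

uniformly for $p\in[1/6,1/3]$. Since $\dot p\le1$, the following properties hold for large $n$:

- $|c|\le0.05$ outside $(0.1,0.8)$;
- this window contains $\Omega(\sqrt n)$ disjoint intervals of length at least $1/\sqrt n$, on which alternately $c\ge0.7$ and $c\le0$.

Let $T=8^n$ and $M=40nT$. Place the hub at $0$. Join it to each of $M$ agents at $-3$ with tension $(n/M)\sigma(r-3)$.

For $0\le j<n$, stage $j$ consists of $M$ copies of the cube, translated by $3$, with tensions multiplied by $8^{-j}$. Join the hub to each corner with tension $(2n/M)\sigma(r-3)$.

Up to time $T$, the links to the hub displace any other agent by at most $2nT/M=0.05$. Thus

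$$\dot\xi=2n\sum_j\sigma(c_j-\xi)-n\,\sigma(\xi-g),$$

where $|c_j(t)-c(8^{-j}t)|\le0.05$ and $|g|\le0.05$. In particular, $\xi$ remains in $[-0.05,1.05]$.

The windows $8^j(0.1,0.8)$ are disjoint. On a high interval of stage $j$, we have $\dot\xi\ge n$ whenever $\xi\le0.55$. On a low interval, every $c_l\le0.1$, so $\dot\xi=-n$ whenever $\xi\ge0.15$. The hub therefore crosses $[0.15,0.55]$ a total of $\Omega(\sqrt n)$ times per stage, and it travels $\Omega(n^{3/2})$.

The network has $2^{O(n)}$ agents, $R=\Theta(1)$ and $H=2^{O(n)}$. Taking $n$ to be a small constant multiple of $\log N$ completes the proof. □

A single cube also shows that the factor $\sqrt{\log N}$ in the speed limit (8) is sharp.

### B. Rendezvous in the Plane

Two nearly opposite links under high tension turn a tiny sideways vibration of an endpoint into a large lengthwise force on the hub. We use this effect to obtain $\omega$ oscillations of constant amplitude from $O(\omega^3)$ agents.

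**Theorem V.2.** $\Pi_2^{\rm rdv}(N)=\Omega(N^{1/3}\log^{2/3}N)$.

*Proof.* Let $a$ be a large absolute integer and let $\omega$ be a large integer. Until the final count of agents, implied constants are independent of $a$, $\omega$ and the number of stages. Put

$$\theta=\frac1{a\omega},\qquad F=a^3\omega^3,\qquad A=aF,\qquad M=aA,$$

and define

$$\varphi(r)=F\,\sigma(r-\tfrac12)\,e^{20\theta^2r}.$$

*The network.* The hub starts at the origin. A stage contains:

- a cluster $U$ of $M$ agents at $(-5,1)$;
- a cluster $U'$ of $M$ agents at $(-5,-1)$;
- a cluster $Q$ of $2M$ agents at $(5,0)$;
- two agents $P$ and $P'$ at $(-5,0)$.

Its edges have the following tensions.

| Edge | Tension |
|---|---|
| Any two of the $4M$ cluster agents | $r/(4M)$ |
| $P$ to each agent of $U$; $P'$ to each agent of $U'$ | $(A/M)\big(r+2\theta\sin^2(\omega r)\big)$ |
| $P$ to each agent of $U'$; $P'$ to each agent of $U$ | $(A/M)\,r$ |
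| Hub to $P$; hub to $P'$ | $\varphi(r)$ |
| Hub to each agent of $Q$ | $\varphi(r)/M$ |

All tensions are nondecreasing, since $2\theta\omega<1$. We use $m$ stages, and multiply the tensions of stage $j$ by $a^{-j}$ for $0\le j<m$. Statements about stage $j$ refer to its *local time*, which is $a^{-j}$ times the true time.

By symmetry, each cluster moves as one point, the hub and $Q$ stay on the horizontal axis, and $U',P'$ are the reflections of $U,P$. All agents stay within distance $6$ of the origin, so $\varphi\le2F$ on all lengths that occur.

*Coarse motion of a stage.* Write $U=(U_1,U_2)$ and $P=(U_1+z,y)$. Let $r=\|U-P\|$, and let $(e_1,e_2)$ be the unit vector from $P$ to $U$. Let $r_L$ and $r_R$ be the distances from the hub to $P$ and to $Q$. Then

$$\dot y=-2Ay+2A\theta\sin^2(\omega r)\,e_2-\varphi(r_L)\,y/r_L,\tag{12}$$

$$\dot z=-2Az+2A\theta\sin^2(\omega r)\,e_1+\varphi(r_L)(\xi-U_1-z)/r_L-\dot U_1.\tag{13}$$

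Each cluster agent approaches the centroid of the $4M$ cluster agents at unit rate, up to an additional force $O(A/M)=O(1/a)$. This centroid starts at the origin. Hence, for $t\le4$, each cluster is within $O(1/a)$ of $e^{-t}$ times its initial position.

Equations (12) and (13) give $|y|\le\theta$ and $z=O(1/a)$. With $b=5e^{-t}$, we conclude that

$$P=(-b,0)+O(1/a),\qquad Q=(b,0)+O(1/a)\qquad(t\le4).\tag{14}$$

At time $4$, the whole stage lies within $1/5$ of the origin. As long as $|\xi|\le1/4$, its links to the hub are slack from then on, and it remains in that disc.

*The hub satisfies $|\xi|\le1/5$.* It suffices to show that no stage pushes the hub outward when $1/5\le|\xi|\le1/4$. Only stages with $t\le4$ matter. If $b\le1/5$, their links to the hub are slack by (14).

Suppose that $b>1/5$ and $\xi>0$. Then $r_L\ge r_R+0.3$, so $\varphi(r_R)\le e^{-6\theta^2}\varphi(r_L)$. The leftward pull of $P$ and $P'$ is

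$$2\varphi(r_L)\sqrt{1-y^2/r_L^2}\ \ge\ 2(1-4\theta^2)\varphi(r_L)\ \ge\ 2\varphi(r_R),$$

where we used that $\varphi$ vanishes below $1/2$. This is at least the pull of $Q$.

If instead $b>1/5$ and $\xi<0$, then $r_R\ge r_L$ and the rightward pull of $Q$ dominates. This proves the claim.

*Vibration of $P$.* For $t\le1$, both $r_L$ and $r_R$ exceed $1$. Equation (13) then reads $\dot z=-2Az+F+O(A\theta)$. Thus $z=1/(2a)+O(\theta)$ on $[1/4,1]$.

The height of $U$ satisfies $\dot U_2=-(1+2/a)U_2+O(\theta)$. Consequently, on $[1/4,1]$,

$$r=r_0(t)+O(\theta),\qquad r_0(t)=\big(e^{-2(1+2/a)t}+1/(4a^2)\big)^{1/2},$$

and $e_2=1-O(1/a)$. Note that $-\dot r_0$ lies between two positive absolute constants.

Since $\omega\theta=F/A=1/a$, equation (12) becomes

$$\dot y=-2A\big[y-\theta\sin^2(\omega r_0)+O(\theta/a)\big].$$

The function $\sin^2(\omega r_0)$ has derivative $O(\omega)$, and $\omega/A\le1/a$. Therefore

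$$y/\theta=\sin^2(\omega r_0)+O(1/a)\qquad\text{on }[1/2,1].\tag{15}$$

*Motion of the hub.* For $t\le1$, the horizontal force of a stage on the hub is

$$2F\Big[e^{20\theta^2r_R}-e^{20\theta^2r_L}\sqrt{1-y^2/r_L^2}\Big]=2a\omega\Big[-40\xi+\frac{y^2}{2\theta^2r_L^2}+O(1/a)\Big].\tag{16}$$

Here we used $F\theta^2=a\omega$ and $r_R-r_L=-2\xi+O(1/a)$.

Consider the period in which stage $j$ has local time in $[1/2,1]$. Earlier stages have local time at least $a/2\ge4$ and exert no force. Later stages obey (16) with relative weights $a^{-1},a^{-2},\dots$, so together they add only $O(1/a)$ to the bracket. By (15), in the local time of stage $j$,

$$\dot\xi=2a\omega\big[-40\xi+G(t)+O(1/a)\big],\qquad G=\frac{\sin^4(\omega r_0)}{2r_L^2},$$

with $1\le r_L\le4$.

There are $\Omega(\omega)$ disjoint intervals, each of length $\Omega(1/\omega)$, on which alternately $G\ge1/100$ and $G\le1/1000$. The hub relaxes at rate $80a\omega$. For a sufficiently large absolute constant $a$, these intervals therefore end alternately with $\xi\ge1/5000$ and $\xi\le1/10000$. Hence the hub travels $\Omega(m\omega)$ by the true time $T=a^{m-1}$.

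*Counting agents.* Take $m=\lfloor\log_aN\rfloor$, and let $\omega$ be the largest integer with $1+m(4a^5\omega^3+2)\le N$. Then $m\omega=\Theta(N^{1/3}\log^{2/3}N)$. Finally, $5\le R\le6$, $T\le N$ and $v_0=O(F)\le N$, so $H\le N^2$. □

### C. General Convex Potentials in the Plane

For general potentials, an agent may leave the convex hull of the initial positions. The classical bound (9) is then attained.

**Theorem V.3.** $\Pi_2^{\rm cvx}(N)=\Omega(\sqrt{N\log N})$.

*Proof.* Fix a constant $n$ for which the cube in the proof of Theorem V.1 has the two listed properties. Place the hub at the origin.

For $0\le j<m$, stage $j$ consists of $M$ copies of this cube on the vertical axis, with initial heights $f$ and tensions multiplied by $8^{-j}$. It also contains their $M$ reflections in the horizontal axis.

Let $\Sigma(s)=\int_0^s\sigma$. If the corner of an unreflected cube has displacement $(z_1,z_2)$ from the hub, their edge has the convex potential

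$$\frac{8^{-j}}{100}\,\Sigma\Big(z_2+\frac{s_jz_1}{\sqrt M}-0.4\Big),$$

with a sign $s_j\in\{-1,1\}$ to be chosen. For reflected cubes, replace $z_2$ by $-z_2$. By symmetry, the hub stays on the horizontal axis.

Suppose that, so far, $|\xi|\le0.1\sqrt M$ and every cube is within $0.05$ of its isolated trajectory. Then the hub links of stage $j$ are slack outside the window $8^j(0.1,0.8)$. They have $\sigma=1$ whenever $c(8^{-j}t)\ge0.7$.

It follows that each cube is displaced by at most $0.02$. During window $j$, the hub moves in direction $s_j$ by a distance between $\Omega(\sqrt M)$ and $0.02\sqrt M$.

The position of the hub at the start of window $j$ does not depend on $s_j,s_{j+1},\dots$. We can therefore choose each $s_j$ to point toward the origin, which keeps $|\xi|\le0.02\sqrt M$. By continuity, both suppositions hold for all time, and the hub travels $\Omega(m\sqrt M)$ by time $T=8^m$.

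We have $J\ge0=J(0)$, and in any minimizer each cube is gathered at a point. Hence $R=\Theta(1)$. Also $v_0=O(1)$. Taking $m=\lfloor\log_8N\rfloor$ and $M=\Theta(N/m)$ gives $H=O(N)$ and proves the theorem. □

### D. The Value of Communication

**Theorem V.4.** *For the gradient flow (2) of convex $C^2$ edge potentials, over normalized horizons $H\le N^2$,*

$$\Pi_1^{\rm rdv}(N)=\Theta(\log^{3/2}N),\qquad\Pi_1^{\rm cvx}(N)=\Theta(\log^{3/2}N).$$

*For every fixed $d\ge2$,*

$$\Pi_d^{\rm rdv}(N)=\Theta(N^{1/3}\log^{2/3}N),\qquad\Pi_d^{\rm cvx}(N)=\Theta(\sqrt{N\log N}).$$

*Proof.* Theorems III.3 and IV.1 give the upper bounds. Theorems V.1–V.3 give the lower bounds, because rendezvous problems are instances of (1) and the planar examples embed in $\mathbb R^d$. □

To interpret the result, charge $c_c$ per communication round and $c_e$ per unit of the longest distance travelled. Every strategy that completes the task pays at least $c_eR$. On the line, the cost of pure execution over a polynomial horizon is therefore within $O(\log^{3/2}N)$ of that of every such strategy, for all $c_c$ and $c_e$. Under the assumptions of Corollary III.4 with fixed $p$, this holds for the entire run.

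The plane behaves differently. The graph in Theorem V.2 has diameter at most four, so four rounds of communication save a factor of order $N^{1/3}\log^{2/3}N$. Quadratic consensus cannot reveal this effect in any fixed dimension, because its coordinates decouple and each obeys Theorem III.3.

## VI. Conclusion

We determined the largest factor by which communication can shorten the longest path of an agent, for gradient flows of convex edge potentials over polynomial horizons. The factor is polylogarithmic on the line. In every higher fixed dimension it is polynomial, with exponent $1/3$ for rendezvous and $1/2$ in general.

The lower bounds use potentials that differ between edges and are not uniformly well conditioned. We have not determined whether a single fixed potential can produce a polynomial overhead in the plane. Discrete step sizes and nonconvex formation potentials are also outside the scope of these results.
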